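# Breaking the Quadratic Error Barrier in Multi-modal Fusion: Two-stage Training with One Unimodal Step and a Trained Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unimodal training before fusion is a common remedy for modality competition. In a sparse coding model with $K$ classes, Tang, Xu, Liu and Chen state that a balanced initial state lowers the test error from $\Omega(1/K)$ to $O(1/K^2)$. We show that two-stage training can reach test error $K^{-A}$ for every fixed $A$, using polynomially many samples and gradient steps and a network of the same size. Stage I is one large gradient step per modality and needs no balancing. Stage II trains the encoders together with the linear classifier. Training the classifier is essential: under mild conditions on the data, if it keeps its usual fixed value, then no encoder weights improve asymptotically on the product of the modalities' insufficiency probabilities. We also treat a harder model, in which a weak label signal can look exactly like a distractor. With $R$ modalities, each insufficient with probability $\Theta(1/K)$, two-stage training has error $O(K^{1-1.9R})$, and this is minimax optimal. For two modalities the rate is $K^{-2.8}$.

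## 1 Introduction

A multi-modal network usually fuses the features of several encoders and minimizes a single loss. One encoder can then take over while the others remain poorly trained [3]. Huang et al. [2] studied this *modality competition* in a sparse coding model with $K$ classes. In that model, modality $r$ is *insufficient* with probability $\mu_r$: the feature of the true class is present, but it is weaker than the distractors around it.

Tang et al. [1] added a unimodal Stage I before the joint Stage II. Their main theorem states that the test error is $O(1/K^2)$ when Stage I brings the Effective Competitive Strengths (ECS) of two modalities within a factor $1+\beta$ of each other, where $\beta=1/\mathrm{polylog}(K)$. Under competition it is $\Omega(1/K)$. Their main text does not fix $\mu_r$. We read these rates as $\mu_1\mu_2$ and $\mu_r$ at $\mu_r=\Theta(1/K)$, so that a balanced network fails only when both modalities are insufficient. Our theorems hold for all $\mu_r\le 1/2$ and do not depend on this reading.

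This leaves a basic question: **can two-stage training also classify the samples on which every modality is insufficient?**

First, we identify the obstacle. The classifier of [2] adds up the neurons assigned to each class, so each logit is a convex function of a few projections of the input. We prove that such logits almost never prefer a weak true feature to all the distractors, whatever the encoders are.

Second, we remove the obstacle. One large unimodal step aligns every neuron with its class feature and leaves the neurons with slightly different gains. A trained linear classifier can use these differences to form a nonconvex response, which recognizes weak features.

With $\mu_*=\prod_r\mu_r$, our contributions are the following.

- **Error below every inverse polynomial (Theorem 3.4).** In the model of [1], [2], two-stage gradient descent has test error $\widetilde O(P/n)$, where $P$ is the number of parameters and $n$ is the sample size. No term of order $1/K^2$ or $\mu_*$ remains. The ECS ratio may be as large as $\Theta(K^{0.03})$.
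- **The optimal rate from synergy (Theorem 3.5).** When weak signals and distractors may have equal magnitudes, the error with $R$ modalities is $O(K^{1-0.9R}\mu_*)+\widetilde O(P/n)$. No classifier improves the order of the first term in the worst case.
- **A sharp barrier for the fixed classifier (Theorem 3.3).** For class-symmetric data with continuously spread distractors, the best possible error is $(1\pm o(1))\mu_*$, up to an exponentially small term. One unimodal step attains it.

## 2 Related Work and Background

### 2.1 Imbalanced Multimodal Learning

Many remedies for competition act during joint training, for example by rescaling gradients [4] or reconciling them with unimodal losses [5]. The model of [2] builds on the multi-view framework of Allen-Zhu and Li [6]. Theorem 3.3(ii) holds for all encoder weights, so it limits every such remedy that keeps the architecture and fixed classifier of [2].

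### 2.2 Pretraining before Fusion

The closest work is [1], and we know of no bound better than theirs in this model. Du et al. [7] compare joint training with unimodal ensembles in an abstract feature model. Zheng et al. [8] show, in a different model, that independently optimal encoders can discard information needed for fusion.

Learning features in one or two steps and then fitting the top layer is an established proof strategy [9]–[12]. Our treatment of slowly moving encoders adapts the online convex optimization argument of Daniely and Malach [9], which Shi, Wei and Liang [10] applied to dictionary data. Fitting the classifier before full fine-tuning is studied in [13], and combining nearby dilations of an activation is a classical approximation device [14]. The guarantee in [10] uses random biases and a width that grows with the target accuracy. Here there are no biases, each class has polylogarithmically many neurons, and the same classifier weights must serve all modalities. We use no theorem of [1] or [2].

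### 2.3 Background: Probabilistic Tools

Write $\|\cdot\|$ for the Euclidean norm and $\|V\|_{L^k}=(\mathbb E\|V\|^k)^{1/k}$. Below, $k\ge2$ and $C$ is an absolute constant.

- **(T1)** If $g$ is standard Gaussian and $F$ is $C^1$, then $\|F(g)-\mathbb EF(g)\|_{L^k}\le C\sqrt k\,\|\nabla F(g)\|_{L^k}$ [15].
- **(T2)** For i.i.d. Euclidean vectors, $\|\frac1n\sum_iV_i-\mathbb EV_1\|_{L^k}\le C\sqrt{k/n}\,\|V_1\|_{L^k}$. This follows from symmetrization and the Kahane–Khintchine inequality [16].
- **(T3)** Any $u$ real polynomials of degree at most $b$ in $P$ variables have at most $(8ebu)^P$ sign patterns in $\{-,0,+\}^u$ [17].
- **(T4)** Let a class of events have growth function $\mathcal S$, and let $\Pr_n$ be the empirical measure of $n$ independent samples. With probability at least $1-\delta$, every event $E$ in the class satisfies $\Pr(E)\le2\Pr_n(E)+\frac4n\log\frac{4\mathcal S(2n)}\delta$ [18].

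## 3 Theoretical Framework for Fusing Insufficient Modalities

We formulate the two stages in Section 3.1, describe the state that Stage I produces in Section 3.2, and bound the test error in Section 3.3. All proofs are in the appendix.

### 3.1 Two-Stage Training Formulation

**Parameters.** Fix integers $R\ge2$, $q\ge3$ and constants $0<\underline c\le1/2$, $\bar c\ge1$. Let $K$ be sufficiently large. The notation $\widetilde O$ hides powers of $\log K$, and *w.h.p.* means with probability $1-e^{-\Omega(\log^2K)}$. The values of $s,\gamma,\alpha,\sigma_0$ below are those of [2].

| Symbol | Meaning | Value or range |
|---|---|---|
| $s,\ p$ | sparsity, distractor probability | $K^{0.1},\ s/K$ |
| $\gamma,\ \alpha,\ \sigma_0$ | weak signal, spike noise, initialization | $K^{-0.05},\ K^{-0.6},\ K^{-0.5}$ |
| $\rho_-,\ \rho$ | range of insufficient distractors | $1/\mathrm{polylog}(K)\le\rho_-\le\rho\le1/\log K$ |
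| $\beta$ | activation threshold | $1/\mathrm{polylog}(K)$ |
| $m$ | neurons per class and modality | $\log^2K\le m\le\mathrm{polylog}(K)$ |
| $d_r,\ n$ | input dimension, sample size | at most $\mathrm{poly}(K)$; $d_r\ge K$, $n\ge K^3$ |
| $\sigma_g$ | Gaussian noise level | $\sigma_g^2d_r\le s$ |
| $\mu_r$ | insufficiency probability | $0<\mu_r\le1/2$ |

**Data.** The label $y$ is uniform on $[K]$. Given $y$, the modalities are independent, and
$$X^r=M^r(z^r+\alpha^r)+\xi^r,\qquad \xi^r\sim\mathcal N(0,\sigma_g^2I_{d_r}).$$
The matrix $M^r$ has orthonormal columns $M^r_1,\dots,M^r_K$. The spike noise satisfies $\alpha^r_y=0$ and $0\le\alpha^r_j\le\alpha$. For $j\ne y$, the entry $z^r_j$ is nonzero with probability $p$, and is then called a *distractor*. Each modality has one of two types.

- *Sufficient*, with probability $1-\mu_r$: $z^r_y\in[1,\bar c]$, and distractors lie in $[\underline c,1/2]$.
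- *Insufficient*, with probability $\mu_r$: $z^r_y\in[\underline c\gamma,\rho]$, and distractors lie in $[\rho_-,\rho]$.

Given the label and types, all coordinates of $z^r,\alpha^r,\xi^r$ are independent. The model is **separated** if insufficient modalities always have $z^r_y\le\bar c\gamma$. The setting of [1], [2] is the separated model with $R=2$. The model is **symmetric** if the laws of the label coefficient, a distractor and a non-label spike depend only on the modality and its type.

**Network.** The smoothed ReLU $\sigma(x)$ equals $0$ for $x\le0$, $x^q/(q\beta^{q-1})$ on $[0,\beta]$, and $x-\beta'$ for $x\ge\beta$, where $\beta'=\beta(1-1/q)$. Features are fused by summation and passed to a linear classifier $\mathcal C\in\mathbb R^{K\times Km}$:
$$h_W(X)_{j,l}=\sum_{r=1}^R\sigma(\langle w_{j,l,r},X^r\rangle),\qquad f(X)=\mathcal C\,h_W(X).$$
There are $P=Km(K+\sum_rd_r)$ parameters. The classifier of [2] is $\mathcal C_0$, given by $(\mathcal C_0h)_j=\sum_lh_{j,l}$. Let $\mathcal L(\mathcal C,W)$ be the empirical cross-entropy loss, and let
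$$\mathrm{Err}(\mathcal C,W)=\Pr[\exists j\ne y:\ f_j(X)\ge f_y(X)].$$

**Stage I.** Draw independent weights $w^{(0)}_{j,l,r}\sim\mathcal N(0,\sigma_0^2I)$. Encoder $r$ takes one gradient step on its own empirical cross-entropy loss, with classifier $\mathcal C_0$ and step size
$$\eta_r=\lambda_rK\Big(\frac{\beta}{\sigma_0\sqrt s}\Big)^{q-1},\qquad \lambda_r\in[K^{0.01},K^{0.09}].$$
Call the resulting weights $W^{\mathrm I}$.

**Stage II.** Starting from $(\mathcal C_0,W^{\mathrm I})$, run gradient descent on $\mathcal L$ with the same training set. The classifier has step size $\eta$, and the encoders have step size $\eta'$.

### 3.2 Impact of One Unimodal Step

The *gain* of a neuron is $a_{j,l,r}=\langle w^{\mathrm I}_{j,l,r},M^r_j\rangle$. Put $u_{j,l,r}=\langle w^{(0)}_{j,l,r},M^r_j\rangle/\sigma_0$. The $u_{j,l,r}$ are independent standard normals.

**Lemma 3.1 (Alignment and Gain Spread).** *There is a set of* regular *samples, determined by the initialization, such that the following hold w.h.p., uniformly in $j,l,r$.*

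*(a) All training samples are regular. A fresh sample is irregular with probability at most $e^{-s/8}$.*

*(b) A regular sample has at most $2s$ distractors per modality, has $\|X^r\|=O(\sqrt s)$, and satisfies*
$$\langle w^{\mathrm I}_{j,l,r},X^r\rangle=a_{j,l,r}z^r_j+\widetilde O(\lambda_rK^{-0.2}).\tag{1}$$

*(c) We have $|u_{j,l,r}|\le\log K$, and there are deterministic $a_{j,r}=\Theta(\lambda_r)$ and $\delta_{j,r}=\Theta(s^{-1/2})$ with*
$$a_{j,l,r}=a_{j,r}(1+\delta_{j,r}t_{j,l,r}),\qquad t_{j,l,r}=u_{j,l,r}+o(1).$$
*In the symmetric model, $a_{j,r}$ does not depend on $j$.*

ECS depends on the weights only through the largest gain. The next lemma uses the differences between gains.

**Lemma 3.2 (From Gain Spread to Nonconvex Responses).** *Fix $\kappa_0,\kappa_1\in\mathbb R$. W.h.p., for each $j$ there is $c_j\in\mathbb R^m$ with $\|c_j\|_1=\widetilde O(s)$ such that, for all $r$ simultaneously,*
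$$\sum_lc_{j,l}\,\sigma(a_{j,l,r}z)=\begin{cases}\sigma(a_{j,r}z),&0\le z\le\beta/(2a_{j,r}),\\ \kappa_0+\kappa_1z,&z\ge2\beta/a_{j,r}.\end{cases}$$

### 3.3 Impact of the Classifier on Test Error

#### 3.3.1 Failure Scenario: The Fixed Classifier

**Theorem 3.3 (Test Error under a Fixed Classifier).** *Assume the model is separated and symmetric.*

*(i) Let all $\lambda_r$ be equal and let $\eta=0$. W.h.p., every Stage II iterate $t$ with $\eta't\le1/(s(\mu_*+1/n))$ has $\mathrm{Err}\le\mu_*+e^{-s/8}$.*

*(ii) Suppose that, in each modality, insufficient distractors have density at least $1/\mathrm{polylog}(K)$ on an interval of length $1/\mathrm{polylog}(K)$. For example, they may be uniform on $[\rho/2,\rho]$. Then*
$$\inf_W\mathrm{Err}(\mathcal C_0,W)\ge(1-o(1))\,\mu_*.$$

Thus, for two modalities with $\mu_r=\Theta(1/K)$, no schedule improves the order $1/K^2$ on these data while the classifier stays at $\mathcal C_0$.

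#### 3.3.2 Breaking the Barrier

In the next two theorems, $0<\eta\le1/K$ and $0\le\eta'\le K^{-q}\eta$. We say that Stage II *reaches* $\varepsilon$ if $\mathcal L\le\varepsilon$ at some iterate $T\le3K^{q/2}/(\eta\varepsilon)$.

**Theorem 3.4 (Test Error under a Trained Classifier).** *Assume the model is separated, and choose any $\lambda_1,\dots,\lambda_R\in[K^{0.01},K^{0.04}]$. W.h.p., Stage II reaches $\varepsilon=1/n$, and at that iterate*
$$\mathrm{Err}\le\widetilde O(P/n).$$
*In particular, for each fixed $A>0$, the choices $n=\lceil K^{A+1}P\rceil$ and $\eta=1/K$ give $\mathrm{Err}\le K^{-A}$ after polynomially many steps.*

The proof uses the gap between $\gamma$ and $\rho_-$: in the separated model, a weak label coefficient can be recognized by its size. Without this gap, a single modality may be truly ambiguous. Fusion still beats $\mu_*$, because the true class is active in every modality and a distractor rarely is.

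**Theorem 3.5 (Optimal Test Error from Synergy).** *Do not assume separation, and put $\varepsilon_*=Kp^R\mu_*=K^{1-0.9R}\mu_*$.*

*(i) Choose any $\lambda_1,\dots,\lambda_R\in[K^{0.06},K^{0.09}]$. For a sufficiently large constant $C_1$, w.h.p. Stage II reaches $\varepsilon=C_1\varepsilon_*+P/n$, and at that iterate*
$$\mathrm{Err}\le O(\varepsilon_*)+\widetilde O(P/n).$$

*(ii) For some distribution in the model, every classifier has error at least $(1/2-o(1))\varepsilon_*$, and every classifier using only modality $r$ has error at least $(1-o(1))\mu_r$.*

**Remark 3.6.** Both upper bounds hold simultaneously for all networks with $\mathcal L\le\varepsilon$ (Lemma C.2). Once the target is reached, the restriction on $\eta'$ can be dropped. Joint training may then continue indefinitely by any method that does not increase the training loss.

## 4 Analysis

### 4.1 Comparison with ECS Balancing

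In [1], the ECS of modality $r$ for class $j$ is $\max_l(a_{j,l,r})_+\,d_{j,r}^{1/(q-2)}$. Here $d_{j,r}$ is proportional to the sum of $(z^r_j)^q$ over the class-$j$ training samples whose modalities are all sufficient. Each summand is $\Theta(1)$, so by Lemma 3.1 the ECS ratio of two modalities is $\Theta(\lambda_1/\lambda_2)$. Theorem 3.4 therefore permits ratios of order $K^{\pm0.03}$, far outside the window $1\pm\beta$.

### 4.2 Scope of the Guarantees

Our bounds concern the schedule of Section 3.1. It uses a large first step, whereas [2] studies small steps. We make no claim about the FastPID controller of [1]. Our ranges for $n$, $d_r$ and $\sigma_g$ are explicit assumptions, since the main text of [1] leaves these quantities open. The bound of Theorem 3.4 is $o(1/K^2)$ once $n\ge K^{2.01}P$. We do not claim that this sample size is optimal.

## 5 Discussion and Conclusion

The quadratic rate is the limit of the fixed summing classifier. With one unimodal step and a trained classifier, the same network reaches any inverse polynomial error on separated data, and the minimax rate when separation is dropped. It remains open whether small Stage I steps, or equal step sizes from the start of Stage II, give the same guarantees.

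## Appendix A: Proof of Lemma 3.1

Fix a neuron $(j,l,r)$ and drop the index $r$. Write $w^{(0)}=\sigma_0g$ and $\mathbb E_j=\mathbb E[\,\cdot\mid y=j]$. Expectations are over the data unless stated otherwise. Define
$$\psi(x)=x_+^{q-1},\qquad\Psi=\psi(\langle g,X\rangle/\sqrt s),\qquad G=\mathbb E_j[\Psi X]-\mathbb E[\Psi X].$$
The vector $G$ depends on $g$ but not on the training set.

Let $k=\lceil\log^2K\rceil$. A variable exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}$. Hence $L^k$ bounds give w.h.p. bounds for all neurons and training samples at once. Binomial and Gaussian moment bounds give $\|X\|_{L^{k'}}=O(\sqrt s)$ for $k'=O(k)$, also conditionally on $y$. Given $X$, we have $\langle g,X\rangle\sim\mathcal N(0,\|X\|^2)$. So $\Psi$ and $\psi'(\langle g,X\rangle/\sqrt s)$ have $L^{k'}$ norms $\widetilde O(1)$ over $(g,X)$. By Jensen's inequality, w.h.p. $\mathbb E\Psi^2+\mathbb E_j\Psi^2=\widetilde O(1)$.

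**Regular samples.** Call a sample, together with its latent variables, regular if each modality has at most $2s$ distractors and, for every modality and each of its neurons,
$$\|\xi\|\le2\sqrt s,\qquad|\langle w^{(0)},X\rangle|\le K^{-0.3},\qquad|\langle G,\xi\rangle|\le K^{-0.3}\|G\|.$$
The distractor count fails with probability at most $e^{-s/3}$, and the bound on $\|\xi\|$ fails with probability $e^{-\Omega(K)}$. When both hold, $\|X\|=O(\sqrt s)$. The other two conditions concern centered Gaussians of conditional variances $\sigma_0^2\|X\|^2=O(K^{-0.9})$ and $\sigma_g^2\|G\|^2\le K^{-0.9}\|G\|^2$. Each fails with probability $e^{-\Omega(K^{0.3})}$.

A sample is thus irregular with probability at most $e^{-s/4}$, jointly over the sample and the initialization. A union bound and Markov's inequality give (a).

**The gradient step.** On regular samples, the initial preactivations are below $\beta$. Writing $\hat p$ for the unimodal softmax output, we obtain
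$$w^{\mathrm I}=\sigma_0g+\lambda\widehat G,\qquad\widehat G=\frac1n\sum_{i=1}^n\big(K\mathbf 1\{y_i=j\}-K\hat p_j(X_i)\big)\Psi_iX_i.$$
The initial logits lie in $[0,m\sigma(K^{-0.3})]$, so $K\hat p_j=1+\widetilde O(K^{-0.9})$. Replacing $K\hat p_j$ by $1$ changes $\widehat G$ by $\widetilde O(K^{-0.85})$. Given $g$, the new summands are i.i.d. with mean $G$. Their $L^k$ norm over $g$ and the data is $\widetilde O(K\sqrt s)$. By (T2) and $n\ge K^3$, w.h.p.
$$\|\widehat G-G\|=\widetilde O(K^{-0.45}).\tag{2}$$

**Off-target components.** Let $\theta\perp M_j$ be a unit vector. Under both $\mathbb E$ and $\mathbb E_j$,
$$\langle\theta,X\rangle\text{ has second moment }O(K^{-0.2}).\tag{3}$$
Indeed, the label term contributes at most $\bar c^2/K$. The distractors, which are independent given the label and type, contribute at most $p+p^2K$. The spike noise contributes at most $K\alpha^2=K^{-0.2}$, and the Gaussian noise at most $p$.

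Similarly, $\langle M_i,X\rangle$ has second moment $O(p+\alpha^2+1/K)=O(K^{-0.9})$. This holds under $\mathbb E$ for all $i$, and under $\mathbb E_j$ for $i\ne j$. Let $G_\perp$ be the part of $G$ orthogonal to $M_j$, and put $x=\langle M_j,X\rangle$. Cauchy–Schwarz gives
$$\|G_\perp\|=\widetilde O(K^{-0.1}),\qquad\max_{i\ne j}|\langle G,M_i\rangle|+|\mathbb E[\Psi x]|=\widetilde O(K^{-0.45}).\tag{4}$$

**The gain.** Decompose $X=xM_j+Y$ and $g=uM_j+v$ with $Y,v\perp M_j$. Set
$$F(u,v)=\mathbb E_j[\Psi x]=\mathbb E_j\Big[x\,\psi\Big(\frac{ux+\langle v,Y\rangle}{\sqrt s}\Big)\Big].$$
By (3) and Cauchy–Schwarz,
$$\|\nabla_vF\|\le O(s^{-1/2}K^{-0.1})\,\big(\mathbb E_j[x^2\psi'(\langle g,X\rangle/\sqrt s)^2]\big)^{1/2}.$$
The last factor has $L^k$ norm $\widetilde O(1)$. Apply (T1) in $v$ and then integrate over $u$. W.h.p., $F=\mathbb E_vF+\widetilde O(K^{-0.15})$.

With an independent $Z\sim\mathcal N(0,1)$, put $Q=\|Y\|Z/\sqrt s$. W.h.p. $|u|\le\log K$. Since $q\ge3$, Taylor's theorem then gives
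$$\mathbb E_vF=\mathbb E_j[x\,\psi(Q+ux/\sqrt s)]=b_0+b_1u/\sqrt s+\widetilde O(1/s),$$
where $b_0=\mathbb E_j[x\psi(Q)]$ and $b_1=\mathbb E_j[x^2\psi'(Q)]$.

Both $b_0$ and $b_1$ are $O(1)$ by the moment bounds. Under $\mathbb E_j$, the variable $x-z_j$ is centered and independent of $(z_j,Q)$. Hence $b_0=\mathbb E_j[z_j\psi(Q)]$ and $b_1\ge\mathbb E_j[z_j^2\psi'(Q)]$. With probability at least $1/4-o(1)$, the modality is sufficient, it has at least $s/2$ distractors, and $\xi$ has nonnegative inner product with the non-Gaussian part of $Y$. On this event $z_j\ge1$ and $\|Y\|\ge\underline c\sqrt{s/2}$. Thus $b_0,b_1=\Theta(1)$.

Together with (2) and (4), this gives
$$a_{j,l,r}=\lambda\big(b_0+b_1u/\sqrt s+o(s^{-1/2})\big).$$
Part (c) follows with $a_{j,r}=\lambda b_0$ and $\delta_{j,r}=b_1/(b_0\sqrt s)$. We also obtain $\|G\|=O(1)$.

**Alignment.** On a regular sample,
$$\langle w^{\mathrm I},X\rangle-a_{j,l,r}z_j=\langle\sigma_0g+\lambda(\widehat G-G)+\lambda G,\ X-z_jM_j\rangle.$$
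The first two terms contribute $O(K^{-0.3})$ and $\widetilde O(\lambda K^{-0.4})$. By (4), the third has absolute value at most $\lambda$ times
$$\sum_{i\ne j}z_i|\langle G,M_i\rangle|+\alpha\|G\|+\alpha\sqrt K\|G_\perp\|+|\langle G,\xi\rangle|=\widetilde O(K^{-0.2}).$$
This proves (b). ∎

## Appendix B: Proof of Lemma 3.2

Fix $j$ and drop it from the notation. All ratios $a_{l,r}/a_r$ lie in $[1/2,2]$. So all neurons are in the polynomial regime on the first range of $z$, and in the linear regime on the second. It suffices to solve
$$\sum_lc_l=-\frac{\kappa_0}{\beta'},\qquad\sum_lc_l(1+\delta_rt_{l,r})=\frac{\kappa_1}{a_r},\qquad\sum_lc_l(1+\delta_rt_{l,r})^q=1\qquad(r\in[R]).$$
Define
$$H_\delta(t)=\frac{(1+\delta t)^q-1-q\delta t}{\binom q2\delta^2}.$$
As $\delta\to0$, this tends to $t^2$ uniformly on bounded sets. Row operations turn the system into
$$\sum_lc_l\big(1,\ (t_{l,r})_r,\ (H_{\delta_r}(t_{l,r}))_r\big)=\mathbf b\in\mathbb R^{2R+1},\qquad\|\mathbf b\|=\widetilde O(s).$$

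The vectors $(1,(t_r)_r,(t_r^2)_r)$ at the points $t\in\{0,\pm e_1,\dots,\pm e_R\}$ form a basis. Hence there is a constant $\epsilon_0\in(0,1/4)$ with the following property for large $K$. If we choose one vector $(t_{l,r})_r$ within $2\epsilon_0$ of each point, the corresponding square matrix has an inverse of norm $O(1)$.

Each of the $m$ independent vectors $(u_{l,r})_r$ lies within $\epsilon_0$ of a given one of these points with constant probability. Since $m\ge\log^2K$, w.h.p. all $2R+1$ neighborhoods are hit, for every class. By Lemma 3.1(c), the corresponding $(t_{l,r})_r$ are within $2\epsilon_0$. Solve the system on these indices and set the other $c_l$ to zero. ∎

## Appendix C: Optimization and Generalization in Stage II

Let $\mathcal B$ be the set of $W$ in which every neuron is within $K^{-0.3}$ of its value in $W^{\mathrm I}$. Regular samples have $\|X^r\|=O(K^{0.05})$, so (1) holds throughout $\mathcal B$, with the same gains.

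**Lemma C.1 (Optimization).** *Assume the conclusions of Lemma 3.1 and the step sizes of Section 3.3.2. Put $D=K^{q/4}$. Suppose that $\|\mathcal C^*\|_F+\|\mathcal C_0\|_F\le D$ and that $\mathcal L(\mathcal C^*,W)\le\varepsilon/3$ for all $W\in\mathcal B$. Then Stage II reaches $\varepsilon$.*

*Proof.* For $W\in\mathcal B$ and a training sample, (1) gives
$$\|h_W(X)\|^2=\widetilde O\big(K^{0.18}(s+K^{0.6})\big)\le K/2.$$
A sample with softmax output $\hat p$ and loss $\ell$ satisfies $\|\hat p-e_y\|\le\sqrt2(1-\hat p_y)\le\sqrt2\min(1,\ell)$. Therefore, on $\mathcal B$,
$$\|\nabla_{\mathcal C}\mathcal L\|_F^2\le K\mathcal L,\qquad\|\nabla_{w_{j,l,r}}\mathcal L\|\le O(\sqrt s)\,\|\mathcal C\|_F\,\mathcal L.$$

Suppose $W_t\in\mathcal B$ and $\mathcal L_t:=\mathcal L(\mathcal C_t,W_t)>\varepsilon$ for all $t<T$. For these $t$, convexity in $\mathcal C$ gives
$$\|\mathcal C_{t+1}-\mathcal C^*\|_F^2-\|\mathcal C_t-\mathcal C^*\|_F^2\le-2\eta(\mathcal L_t-\varepsilon/3)+\eta^2K\mathcal L_t\le-\eta\mathcal L_t/3.$$
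Thus $\|\mathcal C_t\|_F\le2D$ and $\eta\sum_{t<T}\mathcal L_t\le3D^2$. By time $T$, each neuron has moved at most
$$O\big((\eta'/\eta)D^3\sqrt s\big)=O(K^{0.05-q/4})\le K^{-0.3}.$$
So $W_T\in\mathcal B$. By induction, the estimates hold until the loss first falls to $\varepsilon$. They also give $\eta T\varepsilon\le3D^2$, which is the required time bound. ∎

**Lemma C.2 (Generalization).** *W.h.p., all $(\mathcal C,W)$ satisfy $\mathrm{Err}\le3\mathcal L+\widetilde O(P/n)$.*

*Proof.* Fix $2n$ labeled samples. The regimes of all neurons on these samples are determined by the signs of $4nRKm$ affine functions of the parameters. Given the regimes, the $2n(K-1)$ differences $f_y-f_j$ are polynomials of degree at most $q+1$. Applying (T3) twice shows that the error events have $\log\mathcal S(2n)=\widetilde O(P)$.

A misclassified sample has loss at least $\log2$. Now use (T4) with $\delta=e^{-\log^2K}$, noting that $2/\log2<3$. ∎

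## Appendix D: Proofs of Theorems 3.4 and 3.5

By Lemmas C.1 and C.2, each upper bound only requires a suitable $\mathcal C^*$. For the vectors of Lemma 3.2, define
$$\Phi_{j,r}=\sum_lc_{j,l}\,\sigma(\langle w_{j,l,r},X^r\rangle).$$
For $B>0$, let $(\mathcal C^*h)_j=B\sum_lc_{j,l}h_{j,l}$. Then $f_j=B\sum_r\Phi_{j,r}$ and $\|\mathcal C^*\|_F=\widetilde O(BK^{0.6})$. Since $\sigma$ is 1-Lipschitz, (1) shows that for $W\in\mathcal B$ and regular samples,
$$\Phi_{j,r}=\sum_lc_{j,l}\,\sigma(a_{j,l,r}z^r_j)+\widetilde O(\lambda_rK^{-0.1}).\tag{5}$$

### D.1 Proof of Theorem 3.4

Take $(\kappa_0,\kappa_1)=(-3,4)$. The range of $\lambda_r$ ensures that $\bar c\gamma\le\beta/(2a_{j,r})$ and $\rho_-\ge2\beta/a_{j,r}$. The error in (5) is $o(1)$. Put $\nu_r=\sigma(\lambda_r\gamma)$, so that $\Omega(K^{-0.04q})\le\nu_r=o(1)$. There are four cases for $z^r_j$.

1. *Sufficient label coefficient.* Here $\Phi_{j,r}=4z^r_j-3+o(1)\ge1/2$.
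2. *Distractor.* Here $\Phi_{j,r}=4z^r_j-3+o(1)<0$.
3. *Insufficient label coefficient.* By (1), each preactivation is $a_{j,l,r}z^r_j(1+\widetilde O(K^{-0.15}))$ and lies in $(0,\beta)$. Hence $\Phi_{j,r}=\sigma(a_{j,r}z^r_j)(1+\widetilde O(sK^{-0.15}))=\Theta(\nu_r)$.
4. *Zero.* Each preactivation has absolute value $\widetilde O(K^{-0.15})\lambda_r\gamma$. Hence $|\Phi_{j,r}|\le\widetilde O(sK^{-0.15q})\nu_r=o(\nu_r)$.

It follows that $\Phi_{y,r}-\Phi_{j,r}=\Omega(K^{-0.04q})$ for every $r$ and every $j\ne y$. With $B=K^{0.04q}\log^2K$, each training loss is at most $Ke^{-\Omega(\log^2K)}\le1/(3n)$.

Finally, $\|\mathcal C_0\|_F=\sqrt{Km}$ and $0.6+0.04q<q/4$ for $q\ge3$. So the norm condition of Lemma C.1 holds. ∎

### D.2 Proof of Theorem 3.5

**(i)** Take $(\kappa_0,\kappa_1)=(1,1)$ and $B=3\log(Kn)$. The norm condition holds because $0.6<q/4$. Every nonzero coefficient is at least $\underline c\gamma\ge2\beta/a_{j,r}$, so (5) gives
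$$\Phi_{j,r}=\mathbf 1\{z^r_j>0\}+z^r_j+\widetilde O(K^{-0.01}).$$
Up to the error term, $\Phi_{y,r}-\Phi_{j,r}$ is at least $1/2$ if modality $r$ is sufficient or $z^r_j=0$. Otherwise it is at least $-\rho$.

Call $j\ne y$ a *collision* if all modalities are insufficient and $z^r_j>0$ for all $r$. If $j$ is not a collision, then $f_y-f_j\ge B/3$. If it is, then $f_j-f_y\le B(R\rho+\widetilde O(K^{-0.01}))=O(1)$. A regular sample with $N_c$ collisions therefore has loss at most
$$\sum_{j\ne y}e^{f_j-f_y}\le1/n+O(N_c).$$

We have $\mathbb EN_c\le\varepsilon_*$, and $N_c\le2s$ on regular samples. Apply the Chernoff bound to $\min(N_c,2s)$. W.h.p., the training average of $N_c$ is at most $2\varepsilon_*+O(s\log^2K/n)$. Since $P\ge K^2$, this gives $\mathcal L(\mathcal C^*,W)\le\varepsilon/3$ on $\mathcal B$ when $C_1$ is large enough.

**(ii)** Set the spike noise to zero, and let all nonzero coefficients of insufficient modalities equal $\rho$. Reveal the codes and types to the classifier, which can only lower the optimal error.

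When all modalities are insufficient, the likelihood is the same for every label in $\bigcap_r\operatorname{supp}z^r$ and is zero for the others. The posterior is uniform on this intersection, so a collision forces conditional error at least $1/2$. A collision occurs with probability
$$\mu_*\big(1-(1-p^R)^{K-1}\big)=(1-o(1))\varepsilon_*,$$
because $Kp^R\to0$.

For a single insufficient modality, the posterior is uniform on $\operatorname{supp}z^r$. This set has at least $s/2$ elements with probability $1-o(1)$, which gives the second claim. ∎

## Appendix E: Proof of Theorem 3.3

### E.1 Upper Bound

Write $\lambda_r=\lambda$ and $a_{j,r}=a_r$. Suppose every neuron is within $\sqrt{\lambda/s}$ of its Stage I value. By Lemma 3.1 and $|\sigma(x)-x_+|\le\beta$, regular samples satisfy
$$f_j=m\sum_ra_rz^r_j+o(m\lambda).$$
If some modality is sufficient, it contributes at least $ma_r/2$ to the main term of $f_y-f_j$. Each other modality contributes at least $-O(m\lambda\rho)$. So the margin is $\Omega(m\lambda)$, and $\mathrm{Err}\le\mu_*+e^{-s/8}$.

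W.h.p., the fraction of training samples with no sufficient modality is $\widetilde O(\mu_*+1/n)$. All other training samples have $1-\hat p_y\le Ke^{-\Omega(\lambda)}\le1/n$. Each neuron's gradient thus has norm $\widetilde O(\sqrt s(\mu_*+1/n))$. Over the stated horizon, the total movement is $\widetilde O(s^{-1/2})\le\sqrt{\lambda/s}$. The supposition therefore holds by induction.

### E.2 Lower Bound

Fix any $W$ and condition on all modalities being insufficient. We show that the conditional probability of correct classification is $o(1)$, uniformly in $W$. The plan is to choose $N=\lfloor\log K\rfloor$ candidate classes and perturb the sample so that no candidate's coordinates affect another candidate's logit. Convexity then prevents the label from winning.

**Step 1: Planting candidates.** Generate a sample as follows.

1. Choose a uniform tuple $J$ of $N$ distinct classes. Draw the codes and spikes outside $J$ as non-label coordinates, and draw the Gaussian noise. Call the resulting inputs $X^r_{\mathrm{bg}}$.
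2. For each $i\in J$ and each $r$, independently draw a label coefficient $\gamma^r_i$, a non-label spike $\alpha^r_i$ and a distractor size $\zeta^r_i$. Define vectors in $\mathbb R^R$ by $t^*_i=(\gamma^r_i)_r$, $t^0_i=(\alpha^r_i)_r$ and $t^r_i=t^0_i+\zeta^r_ie_r$.
3. Choose $y$ uniformly in $J$. For the other $i\in J$, choose independent uniform states $\omega_i\in\{0,\dots,R\}$. Put $t_y=t^*_y$ and $t_i=t_i^{\omega_i}$, and set
$$X^r=X^r_{\mathrm{bg}}+\sum_{i\in J}t_{i,r}M^r_i.$$

This law of $(X,y)$ is within $o(1)$ in total variation of the true conditional law. To see this, define the *pattern* of a non-label class as the set of modalities in which it is a distractor. Given $y$ and the patterns, the two laws agree.

Identify state $0$ with the empty pattern and state $r$ with $\{r\}$. Let $p_\omega$ be the true probability of pattern $\omega$, and let $n_\omega$ be the number of non-label classes having it. Suppose state $\omega$ is planted $k_\omega$ times. Averaging over the planted positions gives the likelihood ratio
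$$\frac{\prod_{\omega=0}^R(n_\omega)_{k_\omega}}{(K-1)_{N-1}\prod_{\omega=0}^Rp_\omega^{k_\omega}},$$
where $(a)_b$ is a falling factorial. Each mean $(K-1)p_\omega$ is at least $s/2$. By Chebyshev's inequality, under the true law all $n_\omega$ are within relative error $s^{-1/4}$ of their means with probability $1-o(1)$. On this event the ratio is $1+O(Ns^{-1/4})$ for all $(k_\omega)$. This proves the claim.

**Step 2: Finding directions that other candidates cannot see.** By assumption, each distractor law is a mixture that gives weight $\theta\ge1/\mathrm{polylog}(K)$ to a density
$$\phi(x)=\frac2\Delta\sin^2\frac{\pi(x-x_0)}\Delta\quad\text{on }[x_0,x_0+\Delta],\qquad\Delta\ge1/\mathrm{polylog}(K).$$
Let $S^r$ be the set of background distractors in modality $r$ drawn from this component. Each class outside $J$ belongs to $S^r$ independently with probability $\theta p$.

We claim that, with probability $1-o(1)$, there are vectors $v^r_i\in\mathbb R^K$ for all $i\in J$ and $r\in[R]$, supported on $S^r$ and determined by $(W,J,S^r)$, such that
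$$\|v^r_i\|\le s^{-1/4},\qquad\langle w_{j,l,r},M^r(e_i+v^r_i)\rangle=0\quad\text{for all }j\in J\setminus\{i\},\ l\in[m].\tag{6}$$

Fix $r$ and a position in $J$, and call its entry $i$. Condition on the other entries and on $U=S^r\cup\{i\}$. Then $i$ is uniform on $U$. Let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto the span of the vectors $(M^r)^\top w_{j,l,r}$ restricted to $U$, for $j\in J\setminus\{i\}$ and $l\in[m]$. This projection is determined by the conditioning and has trace at most $Nm$. So $\tau=\Pi_{ii}$ has conditional mean at most $Nm/|U|$.

W.h.p. $|U|\ge\theta s/2$. By Markov's inequality, $\tau\le s^{-1/2}/2$ except with probability $\widetilde O(s^{-1/2})$. The vector $(e_i-\Pi e_i)/(1-\tau)$ lies in $\ker\Pi$ and has $i$-th entry $1$. Its other entries have squared norm $\tau/(1-\tau)\le s^{-1/2}$. Take them as $v^r_i$. A union bound over the $NR$ pairs proves the claim. On the exceptional event, set all $v^r_i=0$.

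**Step 3: Perturbing the background.** Define
$$\widetilde X^r=X^r_{\mathrm{bg}}+\sum_{i\in J}t_{i,r}M^r(e_i+v^r_i).$$
Condition on everything except the distractor sizes on the sets $S^r$. These sizes are independent, with densities of the form $\phi$. Passing from $X$ to $\widetilde X$ translates them by a fixed vector of norm at most $\sqrt R\,Ns^{-1/4}$.

For one coordinate and a shift $b$,
$$\int\big(\sqrt{\phi(x-b)}-\sqrt{\phi(x)}\big)^2dx\le b^2\int\big((\sqrt\phi)'\big)^2dx=\frac{\pi^2b^2}{\Delta^2}.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the laws of $(\widetilde X,y)$ and $(X,y)$ differ by $O(Ns^{-1/4}/\Delta)=o(1)$.

**Step 4: Using convexity.** Condition on items 1 and 2 of the construction and on the sets $S^r$, and assume (6). The label and the states remain uniform. For each $i\in J$, (6) gives $f_i(\widetilde X)=F_i(t_i)$, where
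$$F_i(t)=\sum_{l,r}\sigma\big(\langle w_{i,l,r},X^r_{\mathrm{bg}}\rangle+t_r\langle w_{i,l,r},M^r(e_i+v^r_i)\rangle\big).$$
The function $F_i$ is convex and does not depend on the label or the states.

The numbers $(\gamma^r_i-\alpha^r_i)/\zeta^r_i$ are nonnegative, and their sum over $r$ is at most $R\bar c\gamma/\rho_-<1$. Hence $t^*_i$ lies in the convex hull of $t^0_i,\dots,t^R_i$. There is therefore a state $\bar\omega_i$ with
$$F_i(t_i^{\bar\omega_i})\ge F_i(t^*_i).$$

Order the candidates by decreasing $F_i(t^*_i)$. If a candidate $i$ precedes $y$ and has state $\bar\omega_i$, then $f_i(\widetilde X)\ge f_y(\widetilde X)$, which is an error. The probability of correct classification is thus at most
$$\frac1N\sum_{b=0}^{N-1}\Big(\frac R{R+1}\Big)^b\le\frac{R+1}N=o(1).$$
The error bounds in Steps 1–3 are $o(1)$ and do not depend on $W$. All modalities are insufficient with probability $\mu_*$, so $\mathrm{Err}(\mathcal C_0,W)\ge(1-o(1))\mu_*$. ∎
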